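# Memory-Bounded Quantum Agents Can Identify a Hidden State from Fewer Classical Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a partially observable environment must infer a hidden state from observations that it usually cannot afford to store. Quantum rejection sampling reduces the computation needed for such inference, but not the number of interactions with the environment. We show that quantum memory can reduce that number, even when every observation is classical and is seen only once.

We consider a fixed hidden state with $S$ possible values, a known sensor model and independent observations. The agent keeps $m$ bits or qubits between observations, and its computation within a step is unrestricted. If the observation laws are pairwise $\delta$-far in total variation, we give an $m$-qubit agent that identifies the state from $\tilde O(\delta^{-2}(S/m)^{2/3})$ observations. Classical agents need $\Omega(\delta^{-2}S/m)$ in the worst case. If instead each observation rules out each wrong state with probability at least $\gamma$, the corresponding bounds are $\tilde O(\gamma^{-1}(S/m)^{1/2})$ and $\Omega(\gamma^{-1}S/m)$.

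These bounds hold for $\delta\le1/4$, $\gamma\le1/2$, and all $m$ between a squared logarithm and a small constant fraction of $S$. We prove that both quantum bounds are optimal in the worst case, up to logarithmic factors. As a consequence, $O(\log^2S)$ qubits solve a many-door tiger problem within a horizon at which classical agents need $\tilde\Omega(\sqrt S)$ bits. No quantum oracle or complexity assumption is used.

## 1 Introduction

Partially observable Markov decision processes (POMDPs) describe agents that must act without seeing the state of their environment. In the tiger problem (Kaelbling et al., 1998), for example, the agent listens until it is confident about which door to open. Such an agent spends three resources: computation, memory and interactions.

Quantum methods for POMDPs have concentrated on computation. Low et al. (2014) showed that amplitude amplification speeds up rejection sampling in sparse Bayesian networks quadratically. Cunha et al. (2025) used this routine for the belief updates of a look-ahead planner. Their setting is attractive because the environment is classical and no oracle is assumed. However, the advantage is measured against one classical algorithm. Their agent also carries a classical belief from one step to the next, so it learns no more from an observation than a classical agent could.

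This leaves a more basic question. Can a quantum agent resolve its uncertainty about a classical environment in fewer interactions than every classical agent of the same size? The restriction on size is necessary, because an agent that stores its whole history can apply Bayes' rule, which is optimal. It is also the usual situation in practice: a network with $N$ binary state variables has $S=2^N$ states, far too many to keep a weight for each.

There are reasons to expect a negative answer. Amplitude amplification applies the same test many times, and needs the inverses of the operations it amplifies (Tang and Wright, 2025). An environment supplies different random data at each step, and forgotten data cannot be uncomputed. Moreover, Grover's speed-up disappears if its oracle fails with any constant probability (Regev and Schiff, 2008).

We show that the answer is nevertheless positive, and we determine the size of the advantage when the hidden state is fixed and the sensor model is known.

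| Evidence | $m$ bits | $m$ qubits |
|---|---|---|
| Noisy: observation laws pairwise $\delta$-far | $\tilde\Theta\big(\delta^{-2}\,S/m\big)$ | $\tilde\Theta\big(\delta^{-2}(S/m)^{2/3}\big)$ |
| Refuting: wrong states ruled out at rate $\gamma$ | $\tilde\Theta\big(\gamma^{-1}S/m\big)$ | $\tilde\Theta\big(\gamma^{-1}(S/m)^{1/2}\big)$ |

*Table 1. Independent observations needed to identify one of $S$ hidden states, in the worst case over sensor models. The parameter ranges are given in Section 5. The right-hand column is our contribution.*

The upper bounds apply to every sensor model of the stated kind, and the lower bounds to every agent of the stated size. With refuting evidence, the full square-root gain of quantum rejection sampling carries over to real interactions. Constant sensor noise reduces the gain but does not remove it: the optimal exponent becomes $2/3$.

The agent stores its candidates in a coherent state with one mode per hidden state and few photons in total. Erasing one mode of such a state leaves the others undisturbed. The agent can therefore keep discarding wrong candidates while the amplitude of the true one grows linearly in time. Our main lower bound shows that, under noise, no agent can forget wrong candidates much faster without also damaging its record of the true one.

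*Paper structure.* Section 2 discusses earlier work, and Section 3 defines the model. Section 4 describes the agents. Section 5 states the bounds, and Section 6 concludes. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 2 Related work

One line of research applies amplitude amplification to Bayesian inference (Low et al., 2014) and to POMDP belief updates (Cunha et al., 2025; Eker et al., 2026). There the evidence is stored and tested repeatedly. Wiebe and Granade (2017) asked whether a small quantum system can perform Bayesian updates online, and found obstacles in a black-box model. Our agents do not maintain the posterior. They aim only to find the state on which it concentrates.

A second line concerns classical inference with limited memory. Our noisy tiger problem is the hide-and-seek problem of Shamir (2014), who proved its classical lower bound. Aliakbarpour et al. (2023) gave hypothesis selection algorithms whose product of memory and samples is nearly linear in $S$. The classical column of Table 1 is thus essentially known, and we include short proofs for completeness. Describing a set of candidates by a few statistical answers, as we do in Section 4.3, is also a classical idea (Steinhardt et al., 2016; Feldman, 2017). Liu et al. (2023) proved memory–sample lower bounds for parity-like problems, in a regime with $O(\log S)$ qubits.

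A third line establishes quantum savings in space. These are known for streaming problems (Le Gall, 2006; Gavinsky et al., 2007; Kallaugher et al., 2024), for executing prescribed strategies (Elliott et al., 2022), and for online sequence classification (Ng et al., 2026). The closest setting to ours is that of Zhao et al. (2026), who build approximate quantum oracles from random classical samples and obtain exponential savings in machine size. Their sample cost is quadratic in the number of oracle calls, which cancels the gain of Grover search. Our agents do not simulate an oracle.

We borrow three quantum tools. Arrazola and Lütkenhaus (2014) observed that coherent states with few photons effectively occupy few qubits. Aaronson and Drucker (2011) tested the bias of a coin with small rotations whose drift vanishes at one chosen bias, and our filter is of this kind. Finally, our lower bounds start from the information bound for random access codes (Nayak, 1999).

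To our knowledge, neither quantum trade-off in Table 1 was previously known.

## 3 Background

Throughout, $S\ge2$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(S/\delta)$, or of $\log S$ in statements without $\delta$. Mutual information is measured in nats.

### 3.1 Hidden states and bounded agents

A *sensor model* is a family $P_1,\dots,P_S$ of distributions on a finite set of observations. The environment has a fixed hidden state $s^*$ and emits independent observations with law $P_{s^*}$. The agent knows the model but not $s^*$.

**Definition 3.1.** An *$m$-qubit agent* has a register of $m$ qubits in a fixed initial state. On receiving observation $o$ at time $t$, it applies a quantum channel $\Lambda_{t,o}$ to the register. After $T$ observations it measures the register and names a state. An *$m$-bit agent* is defined in the same way, with $m$ bits and stochastic maps.

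All retained data, including classical data, count towards $m$. The channels may depend arbitrarily on the model.

**Definition 3.2.** A sensor model is *$\delta$-separated* if $P_s$ and $P_{s'}$ have total variation distance at least $\delta$ whenever $s\ne s'$. An observation $o$ *refutes* $s$ if $P_s(o)=0$. A model is *$\gamma$-refuting* if, whenever $s\neq s'$, an observation drawn from $P_{s'}$ refutes $s$ with probability at least $\gamma$.

### 3.2 Tiger problems

There are $S$ doors. Door $s^*$ hides a treasure and the others hide tigers. Listening returns $x\in\{\pm1\}^S$ with independent coordinates, where $x_s=-1$ means that a roar is heard at door $s$.

- In the *noisy tiger problem*, the treasure door roars with probability $1/2-\delta$, and each other door with probability $1/2$. This model is $\delta$-separated.
- In the *refuting tiger problem*, the treasure door never roars, and each other door roars with probability $\gamma$. This model is $\gamma$-refuting.

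As a POMDP with horizon $H$, either problem draws $s^*$ uniformly and lets the agent listen at most $H$ times before opening one door. The reward is $1$ for the treasure and $0$ otherwise.

### 3.3 Coherent states

For $y\in\mathbb C^n$, the coherent state of $n$ bosonic modes is

$$|y\rangle=\bigotimes_{i=1}^n e^{-|y_i|^2/2}\sum_{k\ge0}\frac{y_i^k}{\sqrt{k!}}\,|k\rangle .$$

Counting its photons gives independent Poisson variables with means $|y_i|^2$. Three standard channels preserve coherent states, and none requires knowledge of $y$:

- *displacement* by a known vector $u$ maps $y$ to $y+u$;
- *interference* by a known unitary matrix $U$ maps $y$ to $Uy$;
- *erasure* of mode $i$ replaces that mode by the vacuum, which sets $y_i=0$.

Erasure leaves the other modes intact because $|y\rangle$ is a product state. The usual amplitude encoding $\sum_s\sqrt{b(s)}\,|s\rangle$ of a belief $b$ has no such property.

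Modes and photons are only a way of describing the agent. The next lemma converts the description into qubits.

**Lemma 3.3.** *For every integer $K\ge1$, a sequence of $T$ steps on $n$ modes, composed of the above channels and starting from the vacuum, can be simulated with $\lceil K\log_2(n+1)\rceil$ qubits kept between steps. Each simulated step depends only on the corresponding ideal step. If $\|y\|^2\le K/6$ after every ideal step, the final error in trace distance is at most $T\,2^{(1-K)/2}$.*

## 4 Single-pass quantum inference

### 4.1 Refuting evidence

The agent has one mode for each hidden state. It repeats the following round $R$ times.

1. Displace every mode by $2/R$.
2. Read $\tau=\lceil\gamma^{-1}\ln(100SR)\rceil$ observations. After each one, erase the modes of the states that it refutes.

It then counts photons and names a state whose mode is occupied.

With high probability every wrong mode is erased in every round, so the wrong modes together hold at most $4S/R^2$ photons on average. The true mode is never erased and reaches amplitude $2$. Thus $R\approx\sqrt{S/K}$ rounds suffice with room for $K$ photons. A classical agent that tries $K$ candidates per round needs about $S/K$ rounds.

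### 4.2 Noisy evidence

With noisy evidence, the agent cannot erase a mode on the strength of one observation. It could attach a counter to each candidate, but discarding the counter would destroy coherence. We use a linear filter instead.

The filter is part of a search routine. Its input consists of events $A_1,\dots,A_n$, where $n\le S$. Each event has a *baseline* $c_i\in[0,1]$ and a *target* $\theta_i\in[0,1]$, with $|\theta_i-c_i|\ge\delta$. Given a photon budget $K$, set

$$R=\lceil(S/K)^{1/3}\rceil,\qquad \tau=\lceil 8R/\delta^2\rceil,\qquad J=\lceil100/\delta\rceil .$$

Each index $i$ has four modes, identified with the standard basis of $\mathbb C^2\otimes\mathbb C^2$. The first is its *main mode*, with amplitude $y_i$. Let $\mathrm{Rot}(\phi)$ be the planar rotation by $\phi$. A *run with gain $g$* starts from the vacuum and repeats the following round $R$ times.

1. *Filter.* Draw $\kappa$ uniformly from $\{h/(\delta J):1\le h\le J\}$. For each of $\tau$ observations $o$ and each $i$, apply $\mathrm{Rot}\big(\kappa(\mathbf 1_{A_i}(o)-\theta_i)/\tau\big)^{\otimes2}$ to the four modes of $i$. At the end of the block, erase all modes except the main ones.
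2. *Inject.* For each of $\tau$ further observations $o$ and each $i$, displace the main mode of $i$ by $g(\mathbf 1_{A_i}(o)-c_i)/\tau$.

The run ends by counting photons. Let $f_i$ and $f_i'$ be the empirical frequencies of $A_i$ in the two blocks of a round. Since rotation angles add, the round performs the update

$$y_i\ \longleftarrow\ \cos^2\!\big(\kappa(f_i-\theta_i)\big)\,y_i+g\,(f_i'-c_i).\tag{1}$$

The agent never learns or stores these frequencies.

Equation (1) explains the exponent $2/3$. If the probability of $A_i$ equals its target, the filter removes only an $O(1/R)$ fraction of the amplitude per round, and $|y_i|$ grows to at least about $gR\delta$. If the probability equals the baseline, the filter removes a constant fraction, and $|y_i|$ stays near the sampling noise $g\delta/\sqrt R$. The mean photon numbers differ by a factor $R^3$. So one useful photon comes with about $S/R^3\le K$ useless ones, at a cost of $O(R^2/\delta^2)$ observations.

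In a general model the other probabilities need not be near their baselines. The following guarantee makes no assumption about them.

**Lemma 4.1.** *Let $L=C_0\ln(S/\delta)$ for a sufficiently large constant $C_0$, and let $K\ge L$. There is an agent with $O(KL)$ qubits that reads $\tilde O(\delta^{-2}(1+S/K)^{2/3})$ independent observations from an arbitrary distribution $P$ and returns either nothing or a pair $(i,\sigma)$ with $\sigma=\pm1$. With probability at least $1-1/(10S)$, both of the following hold.*

*(a) Any returned pair satisfies $\sigma\,(P(A_i)-c_i)>0$.*

*(b) If $P(A_i)=\theta_i$ for some $i$, then a pair is returned.*

### 4.3 From search to identification

The agent maintains a set $V$ of candidates, initially all states. For an event $A$, let $\mathrm{med}_V(A)$ be the lower median of the numbers $P_s(A)$, $s\in V$. Call $s\in V$ *exposed* if some event $A_s$ satisfies

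$$|P_s(A_s)-\mathrm{med}_V(A_s)|\ge\delta/2 .$$

In each phase the agent applies Lemma 4.1, with gap $\delta/2$, to the events $A_s$ of the exposed states. The baselines are $\mathrm{med}_V(A_s)$ and the targets are $P_s(A_s)$.

If $(i,\sigma)$ is returned, the agent keeps those $s\in V$ with $\sigma(P_s(A_i)-\mathrm{med}_V(A_i))>0$. If nothing is returned, it names a state of $V$ that is not exposed. Only the list of returned pairs is stored, since that list and the model determine $V$.

## 5 Complexity analysis

In this section $C$ is a sufficiently large absolute constant.

### 5.1 Upper bounds

**Theorem 5.1.** *For every $\delta$-separated sensor model and every $m\ge C\log^2(S/\delta)$, there is an $m$-qubit agent that, for each $s^*$, names $s^*$ with probability at least $0.9$ after*

$$\tilde O\big(\delta^{-2}(1+S/m)^{2/3}\big)$$

*observations.*

**Theorem 5.2.** *For every $\gamma$-refuting sensor model and every $m\ge C\log^2S$, there is an $m$-qubit agent that, for each $s^*$, names $s^*$ with probability at least $0.9$ after*

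$$O\Big(\gamma^{-1}\log S\,\big(1+\sqrt{S\log S/m}\,\big)\Big)$$

*observations.*

For comparison, a classical agent can follow Section 4.3 while estimating the probabilities of $\tilde\Omega(m)$ events at a time. This takes $\tilde O(\delta^{-2}(1+S/m))$ observations. With refuting evidence, testing $\Omega(m)$ states at a time takes $\tilde O(\gamma^{-1}(1+S/m))$.

### 5.2 Lower bounds

In the next two theorems, $s^*$ is uniform, $1\le m\le S/C$, $\delta\le1/4$ and $\gamma\le1/2$. The agent reads $T$ observations and names $s^*$ with probability at least $1/2$.

**Theorem 5.3.** *Every such $m$-qubit agent satisfies:*

*(a) in the noisy tiger problem,*
$$T=\Omega\Big((S/m)^{2/3}\max\Big\{1,\frac1{\delta^2\log S}\Big\}\Big);$$

*(b) in the refuting tiger problem, $T=\Omega\big(\gamma^{-1}\sqrt{S/m}\big)$.*

**Theorem 5.4.** *Every such $m$-bit agent satisfies $T=\Omega(\delta^{-2}S/m)$ in the noisy tiger problem, and $T=\Omega(\gamma^{-1}S/m)$ in the refuting one.*

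On the common range of parameters, these bounds give Table 1.

### 5.3 Memory at a fixed horizon

A polynomial saving in observations at equal memory becomes an exponential saving in memory at equal horizon.

**Corollary 5.5.** *Consider the refuting tiger POMDP with $\gamma=1/2$. For some horizon $H=O(\sqrt{S\log S})$, an agent with $O(\log^2S)$ qubits has expected reward at least $0.9$, while every classical agent with expected reward at least $1/2$ needs $\Omega(\sqrt{S/\log S})$ bits. For the noisy tiger POMDP with $\delta=1/4$, the same holds with $H=\tilde O(S^{2/3})$ and $\tilde\Omega(S^{1/3})$ bits.*

*Proof.* The quantum claims are Theorems 5.2 and 5.1. A classical agent that opens a door early can instead record its choice in $O(\log S)$ further bits and wait. Theorem 5.4 then gives $m+O(\log S)=\Omega(S/H)$. ∎

## 6 Conclusion

Quantum memory lets an agent of bounded size identify a hidden state from fewer classical observations than any classical agent of that size. In the worst case, the dependence on $S/m$ falls from linear to the power $1/2$ with refuting evidence, and to the power $2/3$ with noisy evidence. Neither exponent can be improved.

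The results have three limitations. We count observations and retained qubits, not gates, and finding the events $A_s$ for an arbitrary model may be computationally expensive. The quantum memory is assumed to be noiseless. Finally, the hidden state is fixed and the sensor model is known.

The last point suggests the next questions. It would be useful to know the corresponding trade-offs when the state moves randomly, when the agent must choose among sensing actions, and when the model is only approximately correct.

## Appendix A. Upper bounds

### A.1 Proof of Lemma 3.3

Let $\Pi$ project onto the states with at most $K$ photons. Its rank is $\binom{n+K}{K}\le(n+1)^K$. After each ideal step, apply the channel

$$\mathcal T(\rho)=\Pi\rho\Pi+\operatorname{Tr}\big((I-\Pi)\rho\big)\,|0\rangle\langle0| .$$

The combined step is a channel on the range of $\Pi$, so it acts on the stated number of qubits.

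The total photon number of $|y\rangle$ is Poisson with mean $\|y\|^2$. If this mean is at most $K/6$, the probability $\zeta$ of more than $K$ photons is at most $(e/6)^K\le2^{-K}$. Since $\langle y|\mathcal T(|y\rangle\langle y|)|y\rangle\ge(1-\zeta)^2$, the channel $\mathcal T$ moves $|y\rangle$ by at most $\sqrt{2\zeta}$ in trace distance. Channels do not increase trace distance, so the triangle inequality over the $T$ steps gives the claim. ∎

### A.2 Proof of Theorem 5.2

Take $K=\lfloor m/\log_2(S+1)\rfloor$ and $R=\lceil\sqrt{48S/K}\rceil$ in Section 4.1. For large $C$ we have $K\ge48$ and $R\,2^{(1-K)/2}\le0.01$.

A given wrong state escapes refutation during a given round with probability at most $(1-\gamma)^\tau\le1/(100SR)$. Thus, with probability at least $0.99$, every wrong mode is erased in every round.

Fix observations for which this happens. At all times the ideal state has $\|y\|^2\le4+4S/R^2\le K/6$. At the end, mode $s^*$ has amplitude $2$ and all other modes have amplitude $0$. Counting photons therefore reveals $s^*$ with probability $1-e^{-4}>0.98$.

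Erasure never increases the photon number, so only the $R$ displacements need truncation. By Lemma 3.3, truncation changes the success probability by at most $0.01$. The agent succeeds with probability above $0.9$ and reads $R\tau$ observations. ∎

### A.3 Proof of Lemma 4.1

Call a quantity *negligible* if it is at most $(S/\delta)^{O(1)}e^{-\Omega(L)}$. For large $C_0$, such a quantity is smaller than any prescribed constant times any fixed power of $\delta/(SL)$.

Put $a_i=P(A_i)-c_i$ and $\varepsilon=\delta/(2\sqrt R)$. Call $i$ *informative* if $|a_i|\ge\varepsilon$, and *quiet* otherwise. In Steps 1–4 we assume that $P(A_{i^*})=\theta_{i^*}$ for some $i^*$. This index is informative, since $|a_{i^*}|\ge\delta$.

**Step 1: lifetimes.** Let $w_{ij}\in[0,1]$ be the squared cosine in (1) in round $j$, and let $U_{ij}$ be the value of $f'_i-c_i$ in that round. For fixed $i$ these variables are all independent, and $\mathbb E U_{ij}=a_i$. Define

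$$p_i=1-\mathbb E w_{ij}=\mathbb E\sin^2\!\big(\kappa(f_i-\theta_i)\big),\qquad \ell_i=\min\{R,1/p_i\}\ge1 .$$

We have $\operatorname{Var}f_i\le1/(4\tau)\le\delta^2/(32R)$ and $\kappa\le1/\delta$. Hence $p_{i^*}\le1/(32R)$, and $\ell_{i^*}=R$.

If $i$ is quiet, then $|P(A_i)-\theta_i|\ge\delta/2$. By Chebyshev's inequality, $|f_i-\theta_i|\ge\delta/4$ with probability at least $1/2$. For $\delta/4\le|z|\le1$, the average of $\sin^2(\kappa z)$ over the interval $0\le\kappa\le1/\delta$ is

$$\frac12\Big(1-\frac{\sin(2z/\delta)}{2z/\delta}\Big)\ge0.02 .$$

The integrand is $1$-Lipschitz in $\kappa$, and the grid has spacing at most $0.01$. So the average over the grid is at least $0.01$. Therefore $\ell_i\le200$ for every quiet $i$.

Set

$$N=\sum_{i\text{ informative}}a_i^2\ell_i^2,\qquad\text{so that}\qquad \delta^2R^2\le N\le SR^2 .$$

Since $S\le KR^3$, we also have

$$S\varepsilon^2\le KN.\tag{2}$$

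**Step 2: amplitudes stay small.** Let $\mathcal E$ be the event that the following hold for every $i$.

- Every initial partial sum of $(\mathbf 1_{A_i}(o)-c_i)/\tau$ within an injection block has absolute value at most $|a_i|+\sqrt{L/\tau}$.
- Every product of $\lceil L/p_i\rceil$ consecutive multipliers $w_{ij}$ is at most $1/R$. This condition is empty if $p_i=0$ or if there are too few rounds.

By Hoeffding's inequality, each partial sum violates its bound with probability at most $2e^{-2L}$. Each product has mean at most $e^{-L}$, so by Markov's inequality it violates its bound with probability at most $Re^{-L}$. Hence $\mathcal E$ fails with negligible probability.

Unrolling (1) writes $y_i/g$ as a sum of at most $R$ injections, the last possibly incomplete, each multiplied by all later multipliers. On $\mathcal E$, the weights of injections that have passed through at least $\lceil L/p_i\rceil$ filters add up to at most $1$. The total weight is thus at most $\min\{R,\lceil L/p_i\rceil\}+1\le3L\ell_i$. As $1/\sqrt\tau\le\varepsilon$,

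$$|y_i|\le3gL\ell_i\big(|a_i|+\sqrt L\,\varepsilon\big)\le
\begin{cases}6\,gL^{3/2}|a_i|\ell_i,& i\text{ informative},\\[2pt] 1200\,gL^{3/2}\varepsilon,& i\text{ quiet}.\end{cases}\tag{3}$$

During a filter block the norm of the four amplitudes of $i$ is constant, so it obeys the same bound.

Call $g$ *suitable* if

$$\frac1{4C_1L^3N}\le g^2\le\frac1{C_1L^3N},$$

where $C_1$ is a large absolute constant. By (2) and (3), a suitable gain has two properties on $\mathcal E$. The total mean photon number is at most $K/6$ at all times. The final mean photon number $\lambda=\sum_{i\text{ informative}}|y_i|^2$ of the informative modes is at most $1$.

**Step 3: informative modes are occupied.** By independence, the final amplitude satisfies

$$|\mathbb Ey_i|=g|a_i|\sum_{h=0}^{R-1}(1-p_i)^h\ge g|a_i|\ell_i/2 .$$

Consequently, for suitable $g$,

$$\mathbb E\lambda\ge g^2N/4\ge1/(16C_1L^3).$$

We always have $\lambda\le g^2SR^2\le S/\delta^2$, so the complement of $\mathcal E$ contributes negligibly to $\mathbb E\lambda$. The ideal run therefore detects a photon at an informative index with probability at least

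$$\mathbb E\big[(1-e^{-\lambda})\mathbf 1_{\mathcal E}\big]\ge\tfrac12\mathbb E[\lambda\mathbf 1_{\mathcal E}]=\Omega(L^{-3}).$$

Apply Lemma 3.3 for each fixed choice of observations and values of $\kappa$ in $\mathcal E$. Since $K\ge L$, truncation changes this probability negligibly.

**Step 4: choosing the gain.** The agent does not know $N$. However, $N$ lies in a known interval whose endpoints have ratio $S/\delta^2$. A known list of $O(L)$ powers of two therefore contains a suitable gain. The agent performs $O(L^4)$ independent runs for each gain on the list. Except with negligible probability, some run detects an informative index.

**Step 5: verification.** Each truncated run, whatever its gain, detects at most $K$ indices. After the run, the agent estimates $a_i$ for all detected indices, using counters and $O(L/\varepsilon^2)$ fresh observations. Except with negligible probability, all estimates over all runs are accurate to within $\varepsilon/3$.

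The agent returns the first index whose estimate has absolute value at least $\varepsilon/2$, together with the sign of that estimate. Accuracy implies (a), whether or not $i^*$ exists. Every informative index passes the test, so Step 4 implies (b).

The modes occupy $O(K\log S)$ qubits. The counters, the detected indices and $\kappa$ occupy $O(KL)$ bits. There are $O(L^5)$ runs, and each uses $O(R^2/\delta^2+LR/\delta^2)$ observations including verification. ∎

### A.4 Proof of Theorem 5.1

At most one state of $V$ is not exposed. Indeed, for distinct $s,s'\in V$ there is an event $A$ with $|P_s(A)-P_{s'}(A)|\ge\delta$, and one of these two probabilities is at least $\delta/2$ away from $\mathrm{med}_V(A)$.

Suppose that $s^*\in V$ and that both conclusions of Lemma 4.1 hold in the current phase. If a pair is returned, (a) shows that $s^*$ is retained. All retained states lie strictly on one side of a median, so $|V|$ is at least halved. If nothing is returned, (b) shows that $s^*$ is not exposed. It is then the only such state, and the answer is correct.

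There are at most $\log_2S+1\le S$ phases, so the total failure probability is at most $0.1$. Fix the choice of the events $A_s$ as a function of $V$. The returned pairs then determine $V$, and they occupy $O(\log^2S)$ bits. For $m\ge C\log^2(S/\delta)$, the remaining memory allows $K=\Theta(m/\log(S/\delta))$ with $K\ge L$. Lemma 4.1 gives the number of observations. ∎

## Appendix B. Lower bounds

We compare each tiger problem with a *null* environment in which every door hides a tiger. Let $p_s$ be the probability that the agent names $s$ when $s^*=s$. Let $q_s$ be the probability that it names $s$ in the null environment. Then $\sum_sq_s=1$, and the success probability is $p=S^{-1}\sum_sp_s$. All mutual informations refer to the null environment.

We use the following standard fact (Nayak, 1999). If $X_1,\dots,X_n$ are independent classical variables and $Q$ is a register of $m$ qubits, then

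$$\sum_iI(X_i;Q)\le I(X_1,\dots,X_n;Q)\le m\ln2.\tag{4}$$

### B.1 An auxiliary lemma

**Lemma B.1.** *Let $x$ be a uniform sign, and let $Q$ be in state $\rho^x$. Put $\rho=\mathbb E\rho^x$ and $e=\mathbb E[x\rho^x]$. Every Hermitian operator $G$ satisfies*

$$|\operatorname{Tr}Ge|\le\sqrt{\operatorname{Tr}\rho G^2}\,\sqrt{2I(x;Q)}.$$

*Proof.* Measure $G$, call the outcome $Y$, and let $\beta=\mathbb E[x\mid Y]$. Then $\operatorname{Tr}Ge=\mathbb E[Y\beta]$ and $\mathbb EY^2=\operatorname{Tr}\rho G^2$. Pinsker's inequality and data processing give $\mathbb E\beta^2\le2I(x;Y)\le2I(x;Q)$. The claim follows by Cauchy–Schwarz. ∎

### B.2 Noisy evidence with constant bias

**Lemma B.2.** *Let $\iota=2m/S\le1$. In the noisy tiger problem with $\delta=1/4$, every $m$-qubit agent that reads $T$ observations satisfies*

$$p\le\frac2S+3\iota^{1/3}+3T\iota^{2/3}.$$

The proof splits time into blocks. Evidence about a door that is still present at the end of its block is limited by (4). Evidence that disappears earlier is charged to a non-negative loss term, which is subtracted from the success probability.

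*Proof.* Absorb the initial state into the first channel, so that the memory at time $0$ is one-dimensional. Let $Q_t$ be the memory at time $t$, and let $\rho_t$ be its average state in the null environment.

**Step 1: one door.** Fix $s$. Let $\Lambda_t^\pm$ be the agent's channel at time $t$ given $x_{t,s}=\pm1$, averaged over the other coordinates. The average channels in the null environment and under $s^*=s$ are, respectively,

$$\Lambda_t=\tfrac12\Lambda_t^++\tfrac12\Lambda_t^-,\qquad \Gamma_t=\tfrac34\Lambda_t^++\tfrac14\Lambda_t^- .$$

For $t\le u$, define

$$e_{t,t}=\tfrac12(\Lambda_t^+-\Lambda_t^-)\rho_{t-1},\qquad e_{t,u}=\Lambda_u\cdots\Lambda_{t+1}e_{t,t}.$$

In the null environment, the state of $Q_u$ given $x_{t,s}=\pm1$ is $\rho_u\pm e_{t,u}$. Moreover,

$$\Gamma_t\rho_{t-1}=\rho_t+\tfrac12e_{t,t}.\tag{5}$$

Put $\iota_{u,s}=2\sum_{t\le u}I(x_{t,s};Q_u)$. By (4), the average of $\iota_{u,s}$ over $s$ is at most $\iota$. For any set $\mathcal B$ of at most $\ell$ times $t\le u$ and any Hermitian $G$, Lemma B.1 and Cauchy–Schwarz give

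$$\sum_{t\in\mathcal B}|\operatorname{Tr}Ge_{t,u}|\le\sqrt{\operatorname{Tr}\rho_uG^2}\,\sqrt{\ell\,\iota_{u,s}}.\tag{6}$$

**Step 2: a potential.** Let $F_T$ be the measurement operator for the answer $s$, and define $F_{t-1}=\Gamma_t^\dagger(F_t)$. Then $0\le F_t\le I$ and $F_0=p_s$. Set

$$A_t=(2I-F_t)^{-1},\qquad D_t=\Gamma_t^\dagger(A_t)-A_{t-1},\qquad G_t=\Lambda_t^\dagger(A_t)-A_{t-1}.$$

We claim that

$$G_t^2\le2D_t.\tag{7}$$

Choose Stinespring isometries $V_\pm$ with $(\Lambda_t^\pm)^\dagger(X)=V_\pm^\dagger(X\otimes I)V_\pm$, and let

$$Z_\pm=(A_t\otimes I)V_\pm-V_\pm A_{t-1}.$$

Expanding gives

$$Z_\pm^\dagger\big((2I-F_t)\otimes I\big)Z_\pm=(\Lambda_t^\pm)^\dagger(A_t)-2A_{t-1}+A_{t-1}\big(2I-(\Lambda_t^\pm)^\dagger(F_t)\big)A_{t-1}.$$

Average these two identities with weights $3/4$ and $1/4$. The last term becomes $A_{t-1}(2I-F_{t-1})A_{t-1}=A_{t-1}$, so the right-hand side becomes $D_t$. Since $2I-F_t\ge I$, we obtain

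$$D_t\ge\tfrac14\big(Z_+^\dagger Z_++Z_-^\dagger Z_-\big).$$

The Hermitian operators $G^\pm=(\Lambda_t^\pm)^\dagger(A_t)-A_{t-1}$ equal $V_\pm^\dagger Z_\pm$. Hence $(G^\pm)^2=Z_\pm^\dagger V_\pm V_\pm^\dagger Z_\pm\le Z_\pm^\dagger Z_\pm$. Finally, $G_t=(G^++G^-)/2$, so $G_t^2\le\big((G^+)^2+(G^-)^2\big)/2$. This proves (7).

**Step 3: telescoping.** Define the loss $v_t=\operatorname{Tr}\rho_{t-1}D_t\ge0$. By (5),

$$v_t=\operatorname{Tr}\rho_tA_t-\operatorname{Tr}\rho_{t-1}A_{t-1}+\tfrac12\operatorname{Tr}A_te_{t,t}.$$

For $0\le z\le1$ we have $\frac12+\frac z4\le\frac1{2-z}\le\frac12+\frac z2$. Thus $A_0\ge\frac12+\frac{p_s}4$ and $\operatorname{Tr}\rho_TA_T\le\frac12+\frac{q_s}2$. Summing over $t$ yields

$$\frac{p_s}4-\frac{q_s}2+\sum_{t=1}^Tv_t\le\frac12\sum_{t=1}^T\operatorname{Tr}A_te_{t,t}.\tag{8}$$

**Step 4: blocks.** Divide the times into $\lceil T/\ell\rceil$ consecutive blocks of length at most $\ell$. By the definitions,

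$$\operatorname{Tr}A_{u+1}e_{t,u+1}-\operatorname{Tr}A_ue_{t,u}=\operatorname{Tr}G_{u+1}e_{t,u}.$$

So if $t$ lies in the block that ends at time $b$,

$$\operatorname{Tr}A_te_{t,t}=\operatorname{Tr}A_be_{t,b}-\sum_{u=t}^{b-1}\operatorname{Tr}G_{u+1}e_{t,u}.$$

Sum this over $t$. For each fixed $b$ or $u$, at most $\ell$ values of $t$ occur, so (6) applies. We have $\|A_b\|\le1$, and (7) gives $\operatorname{Tr}\rho_uG_{u+1}^2\le2v_{u+1}$. Therefore

$$\frac12\sum_t\operatorname{Tr}A_te_{t,t}\le\frac12\sum_b\sqrt{\ell\,\iota_{b,s}}+\frac12\sum_{u=1}^{T-1}\sqrt{2v_{u+1}\,\ell\,\iota_{u,s}},$$

where $b$ ranges over the block ends. Now use $\frac12\sqrt{2vz}\le v+z/8$ in the last sum and substitute into (8). The losses on the right are covered by those on the left, leaving

$$\frac{p_s}4-\frac{q_s}2\le\frac12\sum_b\sqrt{\ell\,\iota_{b,s}}+\frac\ell8\sum_{u=1}^{T-1}\iota_{u,s}.$$

Averaging over $s$, and using concavity of the square root, gives

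$$p\le\frac2S+2\Big(\frac T\ell+1\Big)\sqrt{\ell\iota}+\frac{T\ell\iota}2 .$$

Take $\ell=\lceil\iota^{-1/3}\rceil$, which lies between $\iota^{-1/3}$ and $2\iota^{-1/3}$. ∎

### B.3 Proof of Theorem 5.3(a)

We simulate $k$ observations of bias $\delta$ by one observation of bias $1/4$, where

$$k=\max\Big\{1,\Big\lfloor\frac1{6400\,\delta^2\ln S}\Big\rfloor\Big\}.$$

Let $\mu$ be uniform on $\{\pm1\}^k$. The law of $k$ readings at the treasure door is $W\mu$, with $W=\prod_{t=1}^k(1+2\delta x_t)$. We first find a function $h$ with $|h|\le1/2$ and $\mathbb E_\mu h=0$, such that $(1+h)\mu$ is within total variation $4/S^2$ of $W\mu$.

If $k=1$, take $h=W-1$. Otherwise, under either $\mu$ or $W\mu$, the variable $\ln W$ is a sum of $k$ independent terms in $[-4\delta,4\delta]$. Its mean has absolute value at most $4k\delta^2\le1/10$. The event $|W-1|>1/4$ implies $|\ln W|>1/5$. By Hoeffding's inequality, it has probability at most $2\exp(-1/(3200k\delta^2))\le2/S^2$ under each law.

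Let $h_0$ be $W-1$ clipped to $[-1/4,1/4]$, and let $h=h_0-\mathbb E_\mu h_0$. Since $\mathbb E_\mu W=1$,

$$\tfrac12\mathbb E_\mu|W-1-h|\le\mathbb E_\mu|W-1-h_0|\le\mathbb E_\mu\big[(W+1)\mathbf 1_{|W-1|>1/4}\big]\le4/S^2 .$$

Given an agent for bias $\delta$, build an agent for bias $1/4$ as follows. On observing $z\in\{\pm1\}^S$, it draws $k$ readings for each door $i$ from $(1+2z_ih)\mu$, and feeds them to the given agent. For a tiger door the readings have law $\mu$. For the treasure door they have law $(1+h)\mu$.

The new agent has the same memory and reads $B=\lceil T/k\rceil$ observations. If $B\le S$, it succeeds with probability at least $1/2-4/S$. Lemma B.2 then gives $B=\Omega((S/m)^{2/3})$, because $S/m\ge C$. The same bound is trivial if $B>S$. For large $C$ we have $B\ge2$, so $T\ge k(B-1)\ge kB/2$. ∎

### B.4 Proof of Theorem 5.3(b)

Group the observations into $B\le\lceil\gamma T\rceil$ blocks of length $\lceil1/\gamma\rceil$, padding the last block with ignored observations. Let $X_{j,s}$ indicate that door $s$ is silent throughout block $j$. In the null environment these variables are independent, and each equals $1$ with probability $(1-\gamma)^{\lceil1/\gamma\rceil}\ge1/8$. Under $s^*=s$, block $j$ has the null law conditioned on $X_{j,s}=1$.

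Let $\rho_j$ be the null state after block $j$, and let $\Gamma_{j,s}$ be the average channel of that block under $s^*=s$. The quantum Pinsker inequality gives

$$I(X_{j,s};Q_j)\ge\tfrac18D(\Gamma_{j,s}\rho_{j-1}\,\|\,\rho_j)\ge\tfrac1{16}\|\Gamma_{j,s}\rho_{j-1}-\rho_j\|_1^2 .$$

By (4), the average of this trace norm over $s$ is at most $4\sqrt{m/S}$. Replacing the blocks one at a time, and using contractivity of the trace norm, gives

$$p_s-q_s\le\tfrac12\sum_j\|\Gamma_{j,s}\rho_{j-1}-\rho_j\|_1 .$$

Hence $p\le1/S+2\lceil\gamma T\rceil\sqrt{m/S}$. For $p\ge1/2$ and $S/m\ge C$, this implies the claim. ∎

### B.5 Proof of Theorem 5.4

In the noisy problem, use blocks of one observation. In the refuting problem, use the blocks of Section B.4. Let $B$ be the number of blocks, and let $Y_{j,s}$ be the readings at door $s$ in block $j$.

The likelihood ratio $W_{j,s}$ of block $j$, under $s^*=s$ relative to the null environment, depends only on $Y_{j,s}$. It satisfies $|W_{j,s}-1|\le w$, with $w=2\delta$ in the noisy problem and $w=7$ in the refuting one.

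Let $M_j$ be the memory after block $j$. With expectations taken in the null environment, put

$$\beta_{j,s}=\mathbb E[W_{j,s}-1\mid M_{j-1},M_j].$$

Since $Y_{j,s}$ is independent of $M_{j-1}$, Pinsker's inequality gives $\mathbb E\beta_{j,s}^2\le2w^2I(Y_{j,s};M_j\mid M_{j-1})$. Applying (4) conditionally on $M_{j-1}$, we get $\sum_s\mathbb E\beta_{j,s}^2\le2w^2m$.

Fix $s$. The likelihood ratio of $(M_1,\dots,M_j)$ is the martingale $Z_j=\prod_{i\le j}(1+\beta_{i,s})$. Stop it when it first reaches $2$ or more, or at time $B$, and call the stopped value $Z$. Orthogonality of martingale increments gives

$$\mathbb E(Z-1)^2\le4\sum_j\mathbb E\beta_{j,s}^2 .$$

Under $s^*=s$, the probability that the ratio reaches $2$ is $\mathbb E[Z\mathbf 1_{Z\ge2}]\le2\,\mathbb E(Z-1)^2$. On all other paths the final likelihood ratio is below $2$. Thus $p_s\le2q_s+8\sum_j\mathbb E\beta_{j,s}^2$, and averaging gives

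$$p\le\frac2S+\frac{16w^2mB}S .$$

Substituting $(w,B)=(2\delta,T)$, and then $w=7$ with $B\le\lceil\gamma T\rceil$, proves both bounds. ∎
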